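# Lipschitz Strongly Monotone and Strongly Pseudomonotone Problems Have Quadratic Worst-Case Complexity over Banach Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper, we determine, up to absolute constants, the worst-case complexity over reflexive Banach spaces of strongly $\gamma$-pseudomonotone equilibrium problems with an $L$-Lipschitz diagonal subgradient. For $\kappa=L/\gamma\ge100$ and relative accuracy $\varepsilon\le1/4$, the optimal number of subgradient evaluations is of order $\kappa^2\ln(1/\varepsilon)$. In Hilbert spaces it is of order $\kappa\ln(1/\varepsilon)$. For deterministic methods, the lower bound already holds for affine strongly monotone variational inequalities, in dimension polynomial in $\kappa$ and $\ln(1/\varepsilon)$. For randomized methods, it holds for nonlinear strongly monotone operators on a separable space. A restarted Bregman–Popov method with a suitable quadratic kernel attains the bound.

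*2020 Mathematics Subject Classification:* 47H05, 65K15, 68Q17, 46B03.

*Key words and phrases:* equilibrium problem, strongly pseudomonotone, Banach space, oracle complexity, lower bound.

## 1. Introduction

Let $E$ be a real reflexive Banach space and let $C\subset E$ be closed and convex. After a translation, we assume that $0\in C$. For a bifunction $g:C\times C\to\mathbb R$ vanishing on the diagonal, the Equilibrium Problem (EP) [2] is to

$$\text{find }x^*\in C\text{ such that }g(x^*,y)\ge0\quad\forall y\in C.\tag{1.1}$$

The choice $g(x,y)=\langle F(x),y-x\rangle$, with $F:C\to E^*$, gives the Variational Inequality Problem (VIP).

Building on Popov's method [15] and its half-space version [11], Oyewole, Jolaoso and Aremu [14] proposed the following scheme. It uses a strongly convex kernel $f$, the associated Bregman projections $\Pi$, and a diagonal subgradient $h(x)\in\partial g(x,\cdot)(x)$.

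**Algorithm 1.1.** ([14, Algorithm 3.2]) Given $x_0,x_1,y_0,y_1\in C$, compute

$$\begin{aligned}
w_n&=\nabla f^*\big((1-\theta)\nabla f(x_n)+\theta\nabla f(x_{n-1})\big),\\
x_{n+1}&=\Pi_{T_n}\nabla f^*\big(\nabla f(w_n)-\alpha_nh(y_n)\big),\\
y_{n+1}&=\Pi_C\nabla f^*\big(\nabla f(x_{n+1})-\alpha_{n+1}h(y_n)\big).
\end{aligned}$$

Here $T_n$ is a half-space built from the earlier data, and
$$\alpha_{n+1}=\min\{\alpha_n,\ \mu\|y_n-y_{n-1}\|/\|h(y_n)-h(y_{n-1})\|\},$$
with $\alpha_{n+1}=\alpha_n$ if the denominator vanishes.

A feature of [14] is that Lipschitz continuity is imposed on $h$, in place of the usual Lipschitz-type condition on $g$. Theorem 3.6 of that paper asserts strong convergence, without a rate, when $g$ is strongly pseudomonotone. The Lipschitz constant $L$ and the modulus $\gamma$ are both measured in the norm of $E$. This raises the question of the best rate that these hypotheses permit in terms of $\kappa=L/\gamma$.

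In Hilbert spaces, the optimal number of evaluations is of order $\kappa\ln(1/\varepsilon)$; see [13, 10] for upper bounds and [5, 17] for lower bounds. Bregman methods achieve a similar count when strong monotonicity is measured by the Bregman distance [4, 10], but that modulus can be much smaller than $\gamma$. Borchard and Wachsmuth [3, Theorem 2.6] proved that a Banach space carrying a Lipschitz strongly monotone operator is isomorphic to a Hilbert space. One can therefore renorm the space, at the risk of squaring the condition number.

We prove that this loss cannot be avoided by any method. Non-Euclidean lower bounds are known for smooth convex minimization [7] and composite minimization [6]. For Lipschitz strongly monotone operators, we know of no published lower bound that is superlinear in $\kappa$.

Call a space *$d$-Hilbertian* if it has an inner-product norm $|\cdot|$ with $\|x\|\le|x|\le d\|x\|$. By convention, every space is $\infty$-Hilbertian.

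**Theorem 1.2.** *Let $\kappa=L/\gamma\ge100$, $0<\varepsilon\le1/4$ and $1\le d\le\infty$. Put*

$$\mathcal N=\kappa\min\{d^2,\kappa\}\ln(1/\varepsilon),$$

*and consider the task of finding $\hat x$ with $\|\hat x-x^*\|\le\varepsilon\|x^*\|$.*

(i) *For every reflexive $d$-Hilbertian space $E$ and every closed convex $C\ni0$, a deterministic method performs the task with at most $200\,\mathcal N$ evaluations of $h$, for all problems satisfying (B1)–(B4) of Section 2.*

(ii) *There is a $d$-Hilbertian space $E$, of dimension polynomial in $\kappa$ and $\ln(1/\varepsilon)$, with the following property. A deterministic method that performs the task for all affine, $L$-Lipschitz, strongly $\gamma$-monotone VIPs on $C=E$ needs at least $10^{-4}\mathcal N$ evaluations.*

(iii) *There is a separable reflexive $d$-Hilbertian space $E$ in which the same lower bound holds for randomized methods that succeed with probability at least $1/2$ on every $L$-Lipschitz, strongly $\gamma$-monotone VIP on $C=E$.*

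Parts (ii) and (iii) are our contribution. Part (i) combines a standard analysis with a quantitative pseudomonotone version of the renorming theorem.

Our lower bounds follow the classical scheme of hiding a chain of orthonormal vectors from the method [12]. In the Hilbert norm, the hardest chain has condition number of order $\kappa^2$. The difficulty is to find one norm, fixed before the method is run, in which *all* the hidden copies have condition number at most $\kappa$. We hide the chain along the branches of a tree, so that two copies overlap only in an initial segment, up to a small error. We then choose a chain whose energy remains controlled under truncation to an initial segment.

Section 2 fixes the model and proves the renorming lemma. Section 3 contains the lower bounds. In Section 4, we derive the matching upper bound, prove Theorem 1.2 and return to Algorithm 1.1. Section 5 discusses the scope of the results.

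## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the duality pairing, $(\cdot,\cdot)$ for an inner product, and $|\cdot|$ for Hilbert norms and the corresponding operator norms. For $L\ge\gamma>0$, we consider the following conditions.

- **(B1)** For each $x\in C$, $g(x,x)=0$ and $g(x,\cdot)$ is convex and lower semicontinuous.
- **(B2)** $g(x,y)\ge0$ implies $g(y,x)\le-\gamma\|x-y\|^2$.
- **(B3)** Problem (1.1) has a solution $x^*$.
- **(B4)** $h:C\to E^*$ is $L$-Lipschitz and $\langle h(x),y-x\rangle\le g(x,y)$ for all $x,y\in C$.

The solution is then unique, and

$$\langle h(y),y-x^*\rangle\ge\gamma\|y-x^*\|^2\quad\forall y\in C.\tag{2.1}$$

An operator $F$ is *strongly $\gamma$-monotone* if $\langle F(x)-F(y),x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y$. If it is also $L$-Lipschitz and has a zero in $C$, its VIP satisfies (B1)–(B4) with $h=F$. Since problems can be multiplied by positive constants, only the ratio $\kappa$ matters.

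**Definition 2.1.** A *deterministic method* produces evaluation points $z_n$ and approximations $\hat z_n$, $n\ge0$, as arbitrary functions of $h(z_0),\dots,h(z_{n-1})$. These functions may depend on $E$, $C$, $L$ and $\gamma$. In a *randomized method* they also depend on a random seed and are jointly measurable. A method with a budget of $n$ evaluations returns $\hat z_n$.

Thus all projections and other computations are free. For a VIP, one evaluation reveals the entire function $g(z_n,\cdot)$. Our lower bounds therefore also cover methods that solve proximal subproblems for this function.

The next lemma is a variant of [3, Theorem 2.6].

**Lemma 2.2.** *If (B2) and (B4) hold, then $X=\overline{\operatorname{span}}\,C$ is $\sqrt{10\kappa}$-Hilbertian.*

*Proof.* Let $Y\ne\{0\}$ be spanned by finitely many points of $C$. Since $0\in C$, the set $C\cap Y$ has interior points in $Y$. By Rademacher's theorem, $x\mapsto h(x)|_Y$ has a derivative $R:Y\to Y^*$ at some such point $x$, and $\|R\|\le L$.

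Let $v\in Y$ satisfy $\langle h(x),v\rangle=0$. For small $s$, (B4) gives $g(x,x+sv)\ge0$. Hence (B2) and (B4) give

$$\langle h(x+sv)-h(x),sv\rangle\ge\gamma s^2\|v\|^2,$$

and so $\langle Rv,v\rangle\ge\gamma\|v\|^2$.

Choose $\varphi\in Y^*$ of norm one such that $h(x)$ vanishes on $\ker\varphi$. Choose $e\in Y$ with $\|e\|=\varphi(e)=1$, and write $\bar v=v-\varphi(v)e$. The quadratic form

$$Q_Y(v)=2\gamma^{-1}\langle R\bar v,\bar v\rangle+2\varphi(v)^2$$

satisfies

$$\|v\|^2\le2\|\bar v\|^2+2\varphi(v)^2\le Q_Y(v)\le(8\kappa+2)\|v\|^2\le10\kappa\|v\|^2.$$

The spaces $Y$ are directed by inclusion. Take the pointwise limit of $Q_Y$ along an ultrafilter containing all tails of this directed set. The limit is a quadratic form on $\operatorname{span}C$ with the same bounds, and it extends to $X$ by continuity. $\square$

## 3. Main Result

Throughout this section,

$$\kappa\ge100,\qquad M=\kappa/50\ge2,\qquad 1\le d\le\sqrt M.$$

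We fix a horizon $N\in\{1,2,\dots\}\cup\{\infty\}$ and put $J=\{t\in\mathbb Z:0\le t\le N\}$. For an orthonormal basis $(v_t)_{t\in J}$, let $P_n$ be the orthogonal projection onto $\operatorname{span}\{v_t:t<n\}$. We set $P_{N+1}=I$, also when $N=\infty$.

We first construct the chain. The norm $q$ below is the weighted norm of Babenko's conditional basis [1]. The proof of its truncation estimate is a special case of the Helson–Szegő argument [8].

**Lemma 3.1.** *There exist a real Hilbert space $V$ with orthonormal basis $(v_t)_{t\in J}$, a norm $q$ on $V$, a bounded operator $A:V\to V$, a vector $\zeta$ with $|\zeta|=1$, and a number $r\in[1-1/(Md^2),1)$ such that:*

(a) *$q(\xi)\le2^{1/4}|\xi|$, and $q(P_n\xi)\le\sqrt2\,q(\xi)$ for every $n$;*

(b) *for all $\xi,\eta\in V$,*

$$(A\xi,\xi)\ge\frac{q(\xi)^2}{\sqrt2}+\frac{|\xi|^2}{d^2},\qquad
\Big|(A\xi,\eta)-\frac{(\xi,\eta)}{d^2}\Big|\le(2M+1)\,q(\xi)q(\eta);$$

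(c) *$Av_t\in\operatorname{span}\{v_s:s\le t+1\}$ for every $t\in J$;*

(d) *$A\zeta\in\mathbb Rv_0$, $(A\zeta,\zeta)\le2/d^2$, and $|\zeta-P_n\zeta|=r^n$ for every $n\in J$.*

*Proof.* Suppose first that $N=\infty$. Take $V=\ell_2$ with its standard basis, and let $(B\xi)_t=\xi_{t+1}$. Define

$$S=B-B^*,\qquad D=(I-B)^{1/2}=\sum_{k\ge0}\binom{1/2}{k}(-B)^k,\qquad A=MS+D+d^{-2}I.$$

The binomial coefficients are absolutely summable, so $D$ is bounded. It leaves the range of every $P_n$ invariant, and (c) follows.

Put $\hat\xi(\phi)=\sum_t\xi_te^{it\phi}$, $\varrho(\phi)=|1-e^{i\phi}|^{1/2}$, and

$$q(\xi)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\varrho\,|\hat\xi|^2\,\mathrm d\phi.$$

Since $\varrho\le\sqrt2$, the first part of (a) holds. By Parseval's identity,

$$(D\xi,\eta)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{-i\phi})^{1/2}\,\hat\xi\,\overline{\hat\eta}\,\mathrm d\phi,\qquad
(S\xi,\eta)=\frac1{2\pi}\int_{-\pi}^{\pi}(-2i\sin\phi)\,\hat\xi\,\overline{\hat\eta}\,\mathrm d\phi.$$

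The first multiplier has modulus $\varrho$ and argument in $[-\pi/4,\pi/4]$. The second has modulus at most $2\min\{1,\varrho^2\}\le2\varrho$. Therefore

$$(D\xi,\xi)\ge\frac{q(\xi)^2}{\sqrt2},\qquad|(D\xi,\eta)|\le q(\xi)q(\eta),\qquad|(S\xi,\eta)|\le2q(\xi)q(\eta).\tag{3.1}$$

As $S$ is skew-symmetric, this proves (b). Since $DP_n\xi$ lies in the range of $P_n$, (3.1) also gives

$$\frac{q(P_n\xi)^2}{\sqrt2}\le(DP_n\xi,P_n\xi)=(DP_n\xi,\xi)\le q(P_n\xi)q(\xi),$$

which completes (a).

By the intermediate value theorem, there is $r\in(0,1)$ with

$$M(r^{-1}-r)=\sqrt{1-r}+d^{-2}.\tag{3.2}$$

Put $s=1-r$. Since $r^{-1}-r\ge2s$, we have $2Ms\le\sqrt s+d^{-2}$. If $s>1/(Md^2)$, then $Ms>d^{-2}$. Also $Ms>\sqrt s$, because $M\ge d^2$. Adding these two inequalities gives a contradiction. Hence $s\le1/(Md^2)\le d^{-4}$.

Let $\zeta=\sqrt{1-r^2}\,(r^t)_{t\ge0}$. Then $|\zeta-P_n\zeta|=r^n$ and $D\zeta=\sqrt s\,\zeta$. For $t\ge1$ we have $(S\zeta)_t=(r-r^{-1})\zeta_t$, so (3.2) gives $(A\zeta)_t=0$. Moreover $(A\zeta,\zeta)=\sqrt s+d^{-2}\le2d^{-2}$. This proves (d).

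For finite $N$, keep $v_0,\dots,v_{N-1}$ and replace $v_N$ by $r^{-N}(\zeta-P_N\zeta)$. Let $V$ be the span of these $N+1$ orthonormal vectors. Restrict $q$ to $V$, and replace $A$ by its orthogonal compression to $V$. Then $\zeta\in V$, the bilinear form of $A$ is unchanged on $V$, and the projections $P_n$, $n\le N$, are restrictions of the previous ones. Thus (a)–(d) persist. $\square$

Next we describe where the chain may be hidden.

**Definition 3.2.** A *tree* consists of a Hilbert space $H=\bigoplus_{t\in J}H_t$, an alphabet $\Sigma$, and a unit vector $e_w\in H_t$ for each word $w\in\Sigma^{t+1}$, $t\in J$. We require that:

- $\Sigma$ has at least $36(t+1)d^2$ elements for every $t\in J$;
- $|(e_w,e_{w'})|\le1/(3d)$ for distinct words of equal length;
- $(e_w,e_{w'})=0$ if the last letters of $w$ and $w'$ differ.

We use two examples.

**(T1)** Take $\Sigma=\mathbb N$ and $H_t=\ell_2(\mathbb N^{t+1})$ with its standard basis.

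**(T2)** For finite $N$, take $|\Sigma|=m=\lceil36(N+1)d^2\rceil$ and $k=\lceil36d^2N\ln m\rceil$. There are $m^N$ unit vectors in $\mathbb R^k$ whose pairwise inner products have modulus at most $1/(3d)$. Indeed, for independent normalized random sign vectors, Hoeffding's inequality bounds the failure probability of one pair by $2e^{-k/(18d^2)}\le2m^{-2N}$, and there are fewer than $m^{2N}/2$ pairs. For each $t\in J$, assign distinct vectors $a_w$ from this family to the words $w\in\Sigma^t$. Put $H_t=\mathbb R^k\otimes\mathbb R^m$ and $e_{wi}=a_w\otimes b_i$, where $(b_i)_{i\in\Sigma}$ is an orthonormal basis of $\mathbb R^m$. Then

$$\dim H=(N+1)km=O\big(N^3d^4\ln(2Nd)\big).\tag{3.3}$$

Given a tree, let $\mathcal U$ be the set of linear isometries $U:V\to H$ for which there is a sequence $(\omega_t)_{t\in J}$ in $\Sigma$ such that the vectors $u_t=Uv_t$ satisfy

$$u_t\in H_t,\qquad|u_t-e_{\omega_0\cdots\omega_t}|\le\frac1{3d}\qquad(t\in J).\tag{3.4}$$

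Let $U,U'\in\mathcal U$. Let $j$ be the first index at which their sequences differ, with $j=N+1$ if there is none. The operator $U'^*U$ is diagonal, with entries $(u_t,u'_t)$. These entries are within $1/d$ of $1$ for $t<j$, and within $1/d$ of $0$ for $t\ge j$. Hence

$$|U'^*U-P_j|\le1/d.\tag{3.5}$$

Let $E$ be the space $H$ with the norm

$$\|x\|=\max\Big\{\frac{|x|}{d},\ \frac12\sup_{U\in\mathcal U}q(U^*x)\Big\}.\tag{3.6}$$

The idea of placing a conditional norm on the branches of a tree goes back to James [9]. By Lemma 3.1(a), $\|x\|\le|x|\le d\|x\|$, so $E$ is reflexive and $d$-Hilbertian. We identify $E^*$ with $H$ through the inner product.

For $U\in\mathcal U$ and $0\le n\le N+1$, put

$$A_{U,n}=I+UP_n(A-I)P_nU^*.$$

The following estimate is the key step. It shows that all these operators are well conditioned in the single norm (3.6).

**Lemma 3.3.** *For all $x,y\in E$,*

$$(A_{U,n}x,x)\ge\frac{\|x\|^2}{\sqrt2},\qquad|(A_{U,n}x,y)|\le21M\|x\|\|y\|.$$

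*Proof.* Write $x=U\xi+x'$ and $y=U\eta+y'$, where $\xi=P_nU^*x$ and $\eta=P_nU^*y$. These decompositions are orthogonal, and

$$(A_{U,n}x,y)=(A\xi,\eta)+(x',y').$$

By Lemma 3.1(a) and (3.6), $q(\xi)\le2\sqrt2\|x\|$ and $q(\eta)\le2\sqrt2\|y\|$. Lemma 3.1(b) now gives

$$|(A_{U,n}x,y)|\le(2M+1)q(\xi)q(\eta)+|x||y|\le(16M+8+d^2)\|x\|\|y\|\le21M\|x\|\|y\|.$$

For the lower estimate, put $\mathcal E=(A_{U,n}x,x)$. By Lemma 3.1(b),

$$\mathcal E\ge\frac{q(\xi)^2}{\sqrt2}+\frac{|\xi|^2}{d^2}+|x'|^2\ge\frac{|x|^2}{d^2}.\tag{3.7}$$

Let $U'\in\mathcal U$ be arbitrary, and take $j$ as in (3.5). Then

$$U'^*x=P_j\xi+(U'^*U-P_j)\xi+U'^*x'.$$

By Lemma 3.1(a),

$$q(U'^*x)\le\sqrt2\,q(\xi)+2^{1/4}\frac{|\xi|}{d}+2^{1/4}|x'|.$$

The Cauchy–Schwarz inequality and (3.7) yield

$$q(U'^*x)^2\le(2\sqrt2+\sqrt2+\sqrt2)\,\mathcal E=4\sqrt2\,\mathcal E.$$

Together with (3.6) and (3.7), this gives $\|x\|^2\le\sqrt2\,\mathcal E$. $\square$

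**Lemma 3.4.** *Let $U\in\mathcal U$, $x^*=U\zeta$ and $n\in J$. If $|(I-P_n)U^*z|\le r^n/10$, then*

$$\|z-x^*\|\ge\frac12\Big(1-\frac{50}{\kappa d^2}\Big)^n\|x^*\|.\tag{3.8}$$

*Proof.* By Lemmas 3.3 and 3.1(d), $\|x^*\|^2\le\sqrt2\,(A\zeta,\zeta)\le2\sqrt2/d^2$. Hence $\|x^*\|\le1.7/d$. On the other hand,

$$d\,\|z-x^*\|\ge|(I-P_n)(U^*z-\zeta)|\ge0.9\,r^n.$$

Since $r\ge1-50/(\kappa d^2)$, the claim follows. $\square$

We can now prove the lower bound for deterministic methods.

**Theorem 3.5.** *Let $E$ be defined by (3.6) for any tree, and let $C=E$. For every deterministic method there is an affine operator $F:E\to E^*$ which is strongly $\frac12$-monotone and $\frac\kappa2$-Lipschitz, and whose zero $x^*\ne0$ satisfies (3.8) with $z=\hat z_n$ for every $n\in J$.*

*Proof.* For $U\in\mathcal U$, define

$$F_U(x)=A_{U,N+1}(x-U\zeta)=x+U(A-I)U^*x-UA\zeta.$$

By Lemma 3.3, this operator has the required constants, and its zero is $U\zeta$. If $(u_t,x)=0$ for all $t\ge n$, then

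$$F_U(x)=x+U(A-I)\sum_{t<n}(u_t,x)v_t-UA\zeta.\tag{3.9}$$

By Lemma 3.1(c),(d), the right-hand side involves only $x$ and $u_0,\dots,u_n$.

We choose $\omega_n$ and $u_n$ while running the method. Suppose that they have been chosen for all indices below $n$, and that the first $n$ answers have been given. The points $z_j,\hat z_j$, $j\le n$, are then determined. Their components in $H_n$ span a subspace $Z$ of dimension at most $2n+2$.

The vectors $e_{\omega_0\cdots\omega_{n-1}i}$, $i\in\Sigma$, are orthonormal. The squared norms of their projections onto $Z$ therefore sum to at most $2n+2$. So we can choose $\omega_n$ such that $e=e_{\omega_0\cdots\omega_n}$ has a projection onto $Z$ of squared norm $a\le1/(18d^2)$. Let $u_n$ be the normalized projection of $e$ onto $H_n\ominus Z$. Then

$$|u_n-e|^2=2-2\sqrt{1-a}\le2a\le\frac1{9d^2},$$

so (3.4) holds. We answer the query $z_n$ by the right-hand side of (3.9) at $x=z_n$.

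This procedure defines $U\in\mathcal U$ with $(u_t,z_n)=(u_t,\hat z_n)=0$ whenever $t\ge n$. By (3.9), every answer equals $F_U(z_n)$, so the constructed run is the run of the method on $F_U$. Lemma 3.4 completes the proof. $\square$

Random queries cannot in general be made exactly orthogonal to a fixed vector. As in [16], we therefore modify the operator so that it ignores very small coordinates. Here the modification interpolates between the truncations $A_{U,n}$, which preserves the estimates in the norm (3.6).

**Theorem 3.6.** *Let $N<\infty$, let $E$ be defined by (3.6) for the tree (T1), and let $C=E$. For every randomized method and every $p\in(0,1)$, there is a strongly $\frac12$-monotone, $\frac\kappa2$-Lipschitz operator with zero $x^*\ne0$ for which the following holds. With probability at least $1-p$, inequality (3.8) is satisfied with $z=\hat z_n$ for all $n\in J$.*

*Proof.* Put $K=|A-I|+1$ and $\sigma=1/(15NKd^2)$. Choose $\delta>0$ so small that

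$$\delta e^{1/\sigma}\le r^N,\qquad\delta\sqrt{N+1}\le r^N/10.\tag{3.10}$$

Let $\chi(a)=0$ for $0\le a\le\delta$, and let $\chi(a)=\min\{1,\sigma\ln(a/\delta)\}$ for $a>\delta$. For $U\in\mathcal U$, define

$$\tau_n(x)=\max_{n\le t\le N}|(u_t,x)|\quad(n\in J),\qquad\Delta_n=A_{U,n+2}-A_{U,n+1}\quad(0\le n<N),$$

$$\widetilde F_U(x)=A_{U,1}x+\sum_{n=0}^{N-1}\chi(\tau_n(x))\,\Delta_nx-UA\zeta.$$

We have $\tau_n(U\zeta)\ge|(v_N,\zeta)|=r^N$. By (3.10), all the factors $\chi$ equal $1$ at $U\zeta$, and so $\widetilde F_U(U\zeta)=0$.

We first verify the constants. By Lemma 3.1(c), $\Delta_nu_t=0$ unless $t\in\{n,n+1\}$. Also, $\Delta_n$ vanishes on the orthogonal complement of the range of $U$, and $|\Delta_n|\le2K$. Hence

$$|\Delta_nx|\le3K\tau_n(x).\tag{3.11}$$

Fix $x,v,y\in E$. Put $x_s=x+sv$ and $c_n(s)=\chi(\tau_n(x_s))$. The functions $c_n$ are Lipschitz, and $|c_n'(s)|\,\tau_n(x_s)\le\sigma|v|$ almost everywhere. For almost every $s$,

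$$\frac{\mathrm d}{\mathrm ds}(\widetilde F_U(x_s),y)=(\bar A_sv,y)+\sum_{n=0}^{N-1}c_n'(s)(\Delta_nx_s,y),\tag{3.12}$$

where $\bar A_s=A_{U,1}+\sum_nc_n(s)\Delta_n$.

Since $1\ge c_0\ge\dots\ge c_{N-1}\ge0$, the operator $\bar A_s$ is a convex combination of $A_{U,1},\dots,A_{U,N+1}$. It therefore satisfies the estimates of Lemma 3.3. By (3.11), the sum in (3.12) has modulus at most

$$3NK\sigma|v||y|\le\tfrac15\|v\|\|y\|.$$

Integrating (3.12) over $[0,1]$ shows that $\widetilde F_U$ is Lipschitz with constant $21M+\frac15\le\frac\kappa2$. Taking $y=v$ shows that it is strongly monotone with modulus $\frac1{\sqrt2}-\frac15>\frac12$.

Next, suppose that $\tau_n(x)\le\delta$. Then

$$\widetilde F_U(x)=A_{U,1}x+\sum_{j<n}\chi\Big(\max_{j\le t<n}|(u_t,x)|\Big)\Delta_jx-UA\zeta.\tag{3.13}$$

The right-hand side is a continuous function of $x$ that involves only $u_0,\dots,u_n$.

We now choose a nonrandom sequence $(\omega_n)$ and set $u_n=e_{\omega_0\cdots\omega_n}$. Suppose that $u_0,\dots,u_{n-1}$ have been chosen. Simulate the method, answering each query $z_j$, $j<n$, by the right-hand side of (3.13) with index $j$. This defines the random points $z_j,\hat z_j$ for $j\le n$.

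For each outcome, the inner products of these points with $e_{\omega_0\cdots\omega_{n-1}i}$ tend to zero as $i\to\infty$. They therefore tend to zero in probability. Choose $\omega_n$ so that, with probability at least $1-p/(N+1)$, all of them have modulus at most $\delta$.

With probability at least $1-p$, we then have $\tau_n(z_n)\le\delta$ and $\tau_n(\hat z_n)\le\delta$ for all $n\in J$. On this event, (3.13) shows by induction that the simulation is the actual run on $\widetilde F_U$. By (3.10), Lemma 3.4 applies to every $\hat z_n$. $\square$

**Remark 3.7.** All the zeros above satisfy $\|x^*\|\le|x^*|=1$. Theorems 3.5 and 3.6 therefore remain true when $C$ is the unit ball of $E$, even if evaluations outside $C$ are allowed.

## 4. Application

We now show that the Bregman–Popov method attains these bounds. Let $\kappa\ge1$ and $d<\infty$, and suppose that $X=\overline{\operatorname{span}}\,C$ is $d$-Hilbertian, with Hilbert norm $|\cdot|$. Let $G(x)\in X$ be the Riesz representative of $h(x)|_X$. Then $|G(x)-G(y)|\le L|x-y|$.

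We use Algorithm 1.1 in $X$ without inertia ($\theta=0$), taking $f=\frac12|\cdot|^2$, $\mu=1/3$ and $\alpha_1=1/(4L)$. The step size then stays constant, and we obtain the method of [11].

**Algorithm 4.1.**

**Initialization:** Choose $x_1=y_0\in C$ and put $\alpha=1/(4L)$.

**Iterative step:** For $n\ge1$, using projections in the norm $|\cdot|$, compute

$$\begin{aligned}
y_n&=\Pi_C(x_n-\alpha G(y_{n-1})),\\
T_n&=\{z\in X:(x_n-\alpha G(y_{n-1})-y_n,\,z-y_n)\le0\},\\
x_{n+1}&=\Pi_{T_n}(x_n-\alpha G(y_n)).
\end{aligned}$$

The following argument is standard. We include it to record the dependence on $d$.

**Proposition 4.2.** *Under (B1)–(B4), for every $n\ge1$,*

$$\Big\|\frac1n\sum_{j=1}^ny_j-x^*\Big\|^2\le\frac{2\kappa d^2}{n}\|y_0-x^*\|^2,\tag{4.1}$$

$$\|x_{n+1}-x^*\|\le d\Big(1-\frac1{4\kappa d^2}\Big)^{n/2}\|y_0-x^*\|.\tag{4.2}$$

*Proof.* Put $a_n=|x_n-y_n|$ and $b_n=|x_n-y_{n-1}|$. Since $x^*\in C\subset T_n$,

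$$|x_{n+1}-x^*|^2\le|x_n-x^*|^2-|x_{n+1}-x_n|^2+2\alpha(G(y_n),x^*-x_{n+1}).$$

Since $x_{n+1}\in T_n$,

$$2\alpha(G(y_{n-1}),y_n-x_{n+1})\le|x_{n+1}-x_n|^2-a_n^2-b_{n+1}^2.$$

By Lipschitz continuity,

$$2\alpha(G(y_n)-G(y_{n-1}),y_n-x_{n+1})\le\tfrac12(a_n+b_n)b_{n+1}\le\tfrac14a_n^2+\tfrac14b_n^2+\tfrac12b_{n+1}^2.$$

Combine these three inequalities with (2.1). For $W_n=|x_n-x^*|^2+\frac12b_n^2$, we obtain

$$W_{n+1}\le W_n-\tfrac34a_n^2-\tfrac14b_n^2-\frac1{2\kappa}\|y_n-x^*\|^2.\tag{4.3}$$

As $W_1\le d^2\|y_0-x^*\|^2$, summation and convexity give (4.1).

Put $\nu=1/(4\kappa d^2)\le1/4$. Then

$$\frac1{2\kappa}\|y_n-x^*\|^2\ge2\nu|y_n-x^*|^2\ge\nu|x_n-x^*|^2-2\nu a_n^2.$$

Hence (4.3) gives $W_{n+1}\le(1-\nu)W_n$, and (4.2) follows. $\square$

*Proof of Theorem 1.2.* (i) We may assume that some problem on $C$ satisfies (B1)–(B4). By Lemma 2.2, $X$ is then $d_1$-Hilbertian with $d_1^2=\min\{d^2,10\kappa\}$. Fix such a Hilbert norm in advance. This choice does not depend on the particular problem to be solved.

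By (4.1), the average of $\lceil8\kappa d_1^2\rceil$ iterates $y_j$ halves the error. This average lies in $C$, and computing it takes the same number of evaluations. Start at $0$ and perform $\lceil\log_2(1/\varepsilon)\rceil$ such runs, each starting from the preceding average. The total cost is at most

$$81\,\kappa\min\{d^2,\kappa\}\cdot\tfrac32\log_2(1/\varepsilon)\le200\,\mathcal N.$$

(ii) Put $d_0^2=\min\{d^2,\kappa/50\}$ and $N=\lceil10^{-4}\mathcal N\rceil$. Apply Theorem 3.5 with $d_0$ in place of $d$ and with the tree (T2). By (3.3), the dimension is polynomial in $\kappa$ and $\ln(1/\varepsilon)$.

Suppose that a method succeeds with $n\le N$ evaluations. Since $1-s\ge e^{-2s}$ for $0\le s\le1/2$, inequality (3.8) gives

$$\varepsilon\ge\tfrac12\exp\big(-100n/(\kappa d_0^2)\big).$$

As $\varepsilon\le1/4$, it follows that

$$n\ge\frac{\kappa d_0^2}{100}\ln\frac1{2\varepsilon}\ge\frac{\kappa d_0^2}{200}\ln\frac1\varepsilon\ge10^{-4}\mathcal N.$$

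(iii) Use Theorem 3.6 with the same $d_0$ and $N$, and with $p=1/4$. The event of success and the event on which (3.8) holds must intersect, so the preceding calculation applies. $\square$

Finally, we state how far the strong convergence assertion of [14] can be made quantitative.

**Corollary 4.3.** *Let $\kappa\ge100$. There is a separable reflexive space $E$, admitting a strongly convex quadratic kernel, with the following property. For every choice of kernel, parameters and starting points for which Algorithm 1.1 is defined on $C=E$, there is an affine strongly monotone VIP with $L/\gamma\le\kappa$ and $x^*\ne0$ such that*

$$\|x_n-x^*\|\ge\frac12\Big(1-\frac{2500}{\kappa^2}\Big)^n\|x^*\|\qquad\forall n\ge0.$$

*Conversely, in every reflexive Banach space and under (B1)–(B4), Algorithm 4.1 with a Hilbert norm from Lemma 2.2 satisfies*

$$\|x_{n+1}-x^*\|\le\sqrt{10\kappa}\,\Big(1-\frac1{40\kappa^2}\Big)^{n/2}\|y_0-x^*\|.$$

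*Proof.* Algorithm 1.1 is a deterministic method with $z_n=y_n$ and $\hat z_n=x_n$. Apply Theorem 3.5 with $N=\infty$, $d^2=\kappa/50$ and the tree (T1). The kernel $\frac12|\cdot|^2$ is $1$-strongly convex on this space. The second assertion is (4.2) with $d^2=10\kappa$. $\square$

## 5. Conclusion

For strongly pseudomonotone equilibrium problems with a Lipschitz diagonal subgradient, passing from Hilbert spaces to arbitrary reflexive Banach spaces raises the worst-case complexity from order $\kappa\ln(1/\varepsilon)$ to order $\kappa^2\ln(1/\varepsilon)$. No choice of kernel, inertia or step size removes this loss, even for affine strongly monotone operators.

The hard norms are constructed for this purpose, and we do not claim the same bound in every individual space. The randomized bound uses nonlinear operators. The affine examples are nonsymmetric, and our model does not give access to their adjoints. We leave open whether the quadratic bound survives such access.
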